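\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{discussion*}{Discussion}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}}

\title{Fast rates for imbalanced classification:\\ why is one Chernoff bound enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one class has a small probability $p$, minimizing a reweighted empirical risk over $n$ observations can achieve an excess risk of order $\log(n)/(np)$. Aghbalou, Portier and Sabourin derived this rate from a uniform deviation theorem, which they proved by chaining and local Rademacher complexities. We give a self-contained proof of about one page, based on (1) the Cauchy--Schwarz inequality for two samples drawn from a common random table, and (2) the textbook Chernoff bound for a single function. The constant drops from more than $15\,000$ to $8$ in the range used for risk minimization. We also correct one of the two original inequalities, which fails as its free parameter tends to $1$.
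\end{abstract}

\section{Introduction}

Let $X$ be a covariate and $Y\in\{-1,1\}$ a label, with $p=\PP(Y=1)$ small. A classifier that ignores the positive class then has a small risk, and the usual remedy is to divide the loss on each class by the frequency of that class. One hopes that the error of the resulting procedure is governed by $np$, the expected number of positive examples. \citet{APS} confirmed this. Their main result (Theorem~4.3 there) compares weighted empirical means with their expectations, uniformly over the weight and over a VC-type class satisfying a Bernstein condition. It yields an excess risk of order $\log(n)/(np)$.

Their proof has several layers. Dudley's entropy integral bounds the Rademacher complexity of empirical balls. A bound on the largest empirical second moment carries this over to balls of $L_2(P)$. A sub-root majorant is then built and its fixed point is estimated. The outcome is inserted in Theorem~3.3 of \citet{BBM}, which rests on Talagrand's concentration inequality.

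Lighter routes to bounds of this kind are known. For the squared loss, \citet{LBW} combine symmetrization with a second uniform inequality for the squared functions; see also \citet[Theorem~11.4]{GKKW}. Offset and shifted processes are used by \citet{LRS} and \citet{ZH}, and \citet{GSZ} obtain fast PAC-Bayesian rates conditionally on a double sample. \citet{Portier} gives an elementary proof of relative deviation bounds for VC-subgraph classes of nonnegative functions, whereas excess losses take both signs. The shortest route we know of is Lemma~21 of \citet{LHJ}, a uniform Bernstein inequality for VC-type classes, from which fast rates follow under the Bernstein condition. Its proof starts from a dedicated inequality in two real variables, and reaches a uniform bound through the Jensen, Cauchy--Schwarz and Markov inequalities.

The aim of this note is to show that the ordinary Chernoff bound for one function is all the analysis that is needed. We use two devices, both of which have a history. $(i)$ The sample is drawn from a table of $n^2$ independent points. Auxiliary samples and the selection of a violating function go back to \citet{VC}, a pool of $n^2$ points was used by \citet{Devroye}, and the arrangement in rows is that of \citet[Chapter~3]{Catoni}. $(ii)$ If an experiment succeeds with probability $\alpha$ and each success carries one of $N$ labels, then two conditionally independent runs succeed with the same label with probability at least $\alpha^2/N$. This collision bound is familiar, for instance, from the forking lemma of \citet{BN}. We have not seen the two combined to prove a uniform deviation bound. The note makes two contributions.

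\smallskip
\noindent{\bf 1.} We prove the fast rate theorem under its original hypotheses and with smaller constants, without using any result on empirical processes. The proof involves no random signs, no empirical variance and no expectation of a supremum.

\smallskip
\noindent{\bf 2.} The theorem has a free parameter $K>1$. We show that the remainder in its first inequality must grow like $1/(K-1)$ as $K\downarrow1$, a factor which the original statement omits. Our version holds for every $K>1$ and implies the original one, with its constant, for all $K\ge1.0003$.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:fast} states the theorem, compares it with earlier work and applies it to risk minimization. The complete proof is in Appendix~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:notation}

Let $P$ be the law of $(X,Y)$ on $S=\mathcal X\times\{-1,1\}$, and let $P_n$ be the empirical measure of $n\ge1$ independent draws from $P$. We write $\mu f=\int f\,d\mu$, and $I_+$, $I_-$ for the indicators of $\{y=1\}$, $\{y=-1\}$. Following \citet{APS}, for a weight $q\in(0,1)$ we set
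\[
P_qf=\frac12\left(\frac{P(fI_+)}{q}+\frac{P(fI_-)}{1-q}\right),\qquad
P_{n,q}f=\frac12\left(\frac{P_n(fI_+)}{q}+\frac{P_n(fI_-)}{1-q}\right).
\]

\begin{definition}\label{def:vc}
A class $\F$ of measurable functions $S\to[-b,b]$ is of \emph{VC-type} with envelope $b>0$ and parameters $(v,A)$, where $v,A\ge1$, if for every probability measure $Q$ on $S$ and every $\epsilon\in(0,1)$ it can be covered by at most $(A/\epsilon)^v$ closed $L_2(Q)$-balls of radius $\epsilon b$.
\end{definition}

We adopt the usual measurability convention, which also underlies Talagrand's inequality: such a class has a countable subclass from which every member can be obtained as the pointwise limit of a sequence.

\section{Fast rates from a collision argument}\label{sec:fast}

A class $\F$ satisfies the \emph{Bernstein condition} with constant $B>0$ when
\begin{equation}\label{B1}
Pf^2\le B\,Pf\qquad\text{for every }f\in\F.\tag{B1}
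\end{equation}
The hypotheses of the next statement are those of \citet[Theorem~4.3]{APS}.

\begin{theorem}[Fast rates for weighted means]\label{thm:main}
For $q\in(0,1)$, let $\F_q$ be a class of functions bounded in absolute value by $2U$. Suppose that
\[
\F=\{(1-q)f_qI_++qf_qI_-\ :\ q\in(0,1),\ f_q\in\F_q\}
\]
is of VC-type with envelope $2U$ and parameters $(\tilde v,\tilde A)$, and satisfies \eqref{B1} with $B\ge2U$. Let $K>1$, $\delta\in(0,1)$ and
\[
r_q=\frac{BK\tilde v\log(5\tilde A\sqrt n/\delta)}{2nq(1-q)}.
\]
With probability at least $1-\delta$, both of the following hold for all $q\in(0,1)$ and all $f_q\in\F_q$:
\begin{align}
P_qf_q&\le\frac K{K-1}\,P_{n,q}f_q+\frac{4K}{K-1}\,r_q,\label{eq:first}\\
P_{n,q}f_q&\le\frac{K+1}K\,P_qf_q+4r_q.\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}[Sketch of proof]
Call a sample bad if some function, its witness, has a normalized deviation larger than $t$, and let $\alpha$ be the probability of this. Draw two samples from one $n\times n$ table of independent points, each taking one entry per row. On the table, the class splits into $N=(6\tilde An^2)^{\tilde v}$ cells of nearly identical functions. So with probability at least $\alpha^2/N$, the first sample is bad and its witness also deviates on the second. But the two samples share only one entry on average, so Chernoff's bound shows that the same event has probability at most $42\,\alpha e^{-t}$. Hence $\alpha\le42Ne^{-t}$. Appendix~\ref{sec:proofs} gives the details.
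\end{proof}

\begin{discussion*}
A symmetrization proof applies its exponential bound conditionally on the data. The variance that appears is therefore empirical, while \eqref{B1} concerns $P$, and an extra step is needed to connect the two. This step is the bound on the largest empirical second moment in \citet{APS}, and the separate treatment of the squared functions in \citet{LBW} and \citet{LRS}. Even the short argument of \citet{LHJ} requires a special two-variable inequality.

The collision argument has no such step. It conditions on the table only in order to count cells. The exponential bound is applied to a single function with the table averaged out, so that \eqref{B1} can be used as it stands. This part of the proof is the computation one would make if $\F$ had one element, up to an extra term $e/n$.
\end{discussion*}

\begin{remark}[Comparison with the original statement]
In \citet{APS} the remainder in both inequalities is $c_1r_q$, where $c_1=108C^2$ and $C\ge12$, so that $c_1\ge15\,552$. Thus \eqref{eq:second} implies their second inequality for every $K>1$. Likewise \eqref{eq:first} implies their first one whenever $4K/(K-1)\le c_1$, in particular for all $K\ge1.0003$. For $K\ge2$ the constant $8$ suffices.

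For $1<K<2$, applying Theorem~\ref{thm:main} with $2$ in place of $K$ gives $P_qf_q\le2P_{n,q}f_q+16r_q$, and $2\le K/(K-1)$. So for every $K>1$, their first inequality holds with constant $16$ for all functions such that $P_{n,q}f_q\ge0$.
\end{remark}

\begin{remark}[The limit $K\downarrow1$]
When negative empirical means are allowed, no universal constant $c_1$ makes the original first inequality true for all $K>1$. Take $p=1/4$, $f(x,y)=-y$, $\F_{1/2}=\{f\}$, and $\F_q=\{0\}$ for $q\ne1/2$. Then $\F=\{0,f/2\}$ and $P\big((f/2)^2\big)=P(f/2)=1/4$, so the hypotheses hold with $2U=B=1$ and $(\tilde v,\tilde A)=(1,2)$. Fix $n$ and $\delta<4^{-n}$. With probability $4^{-n}$ all labels equal $1$, and the original inequality then reads
\[
\frac12\le-\frac K{K-1}+c_1r_{1/2}.
\]
This is false for $K$ close to $1$, because $r_{1/2}$ stays bounded. A factor of order $1/(K-1)$ in the remainder of \eqref{eq:first} is therefore necessary.
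\end{remark}

The correction does not affect risk minimization, where one takes $K=2$. Given losses $\ell_g$ indexed by scores $g\in\mathcal G$, let $g_q^*$ minimize $\risk_q(g)=P_q\ell_g$ and let $\hat g_q$ minimize $P_{n,q}\ell_g$; we assume that these minimizers exist. Write $\hat p=P_nI_+$. The deduction below is the one made in \citet[Corollary~4.4]{APS}.

\begin{corollary}
Suppose that the classes $\F_q=\{\ell_g-\ell_{g_q^*}:g\in\mathcal G\}$ satisfy the hypotheses of Theorem~\ref{thm:main}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, if $0<\hat p<1$ then
\[
\risk_{\hat p}(\hat g_{\hat p})-\risk_{\hat p}(g^*_{\hat p})\le\frac{8B\tilde v\log(5\tilde A\sqrt n/\delta)}{n\hat p(1-\hat p)}.
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:first} with $K=2$, $q=\hat p$ and $f_q=\ell_{\hat g_q}-\ell_{g_q^*}$, for which $P_{n,q}f_q\le0$.
\end{proof}

\section{Conclusion}

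The fast rate theorem for imbalanced classification follows from bounding one probability in two ways. The covering assumption enters only the lower bound, at a single scale. The Bernstein condition enters only the upper bound, for a single function. Working at one scale costs a factor $\log n$, which is already present in the original theorem; the argument makes no attempt to remove it.

\appendix

\section{Proofs of the fast rates}\label{sec:proofs}

\subsection{An intermediate result}

We first treat unweighted means.

\begin{proposition}\label{prop:main}
Let $\F$ be of VC-type with envelope $b$ and parameters $(v,A)$, and suppose that it satisfies \eqref{B1} with $B\ge b$. Put $N=(6An^2)^v$. For all $K\ge1$ and $t>0$,
\[
\PP\left(\exists f\in\F:\ |P_nf-Pf|>\frac{Pf}K+\frac{BKt}n\right)\le84\,Ne^{-t}.
\]
\end{proposition}

\begin{proof}
Dividing all functions by $B$, we may assume that $b\le B=1$, so that $|f|\le1$ and $Pf^2\le Pf$. By dominated convergence, the event is unchanged if $\F$ is replaced by its countable subclass, which we enumerate. Fix $\lambda\in\{-1/K,1/K\}$ and set
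\[
D_f(z)=\lambda\sum_{i=1}^nf(z_i)-n(\lambda+\lambda^2)Pf,\qquad z\in S^n.
\]
Call $z$ \emph{bad} if $D_f(z)>t$ for some $f$, and let $f_z$ be the first such $f$. The event in the statement says that the sample is bad for one of the two values of $\lambda$. It is thus enough to show that $\alpha=P^{\otimes n}(z\text{ is bad})$ is at most $42Ne^{-t}$.

Let $W=(W_{ij})$ be an $n\times n$ table of independent draws from $P$. Form $Z=(Z_1,\dots,Z_n)$ by picking one entry uniformly in each row, the picks being independent of each other and of $W$. Form $Z'$ from the same table with new independent picks. Each of $Z$ and $Z'$ has law $P^{\otimes n}$. We bound from both sides the probability of
\[
E=\{Z\text{ is bad and }D_{f_Z}(Z')>t-1\}.
\]

\emph{Lower bound: condition on $W$.} Apply Definition~\ref{def:vc} with $\epsilon=1/(6n^2)$ and
\[
Q=\frac1{3n^2}\sum_{i,j}\delta_{W_{ij}}+\frac23P.
\]
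This splits $\F$ into at most $N$ disjoint cells of $L_2(Q)$-diameter at most $1/(3n^2)$. If $f$ and $h$ lie in the same cell then, since $|\lambda|\le1$,
\[
|D_f(Z')-D_h(Z')|\le\sum_{i,j}|f-h|(W_{ij})+2nP|f-h|\le3n^2\,Q|f-h|\le1.
\]
Hence $E$ occurs whenever $Z$ and $Z'$ are both bad and $f_Z$, $f_{Z'}$ lie in the same cell. Let $\pi_k$ be the conditional probability that $Z$ is bad and $f_Z$ lies in cell $k$. Given $W$, the samples $Z$ and $Z'$ are independent and identically distributed, so by Cauchy--Schwarz
\[
\PP(E\mid W)\ge\sum_k\pi_k^2\ge\frac1N\Big(\sum_k\pi_k\Big)^2=\frac1N\,\PP(Z\text{ is bad}\mid W)^2.
\]
Taking expectations and using Cauchy--Schwarz again gives $\PP(E)\ge\alpha^2/N$.

\emph{Upper bound: condition on $Z$ only.} In each row, the two picks fall on the same entry with probability $1/n$, and on two independent entries otherwise. So given $Z$, the points $Z_i'$ are independent, with laws $(1-\frac1n)P+\frac1n\delta_{Z_i}$. Suppose that $Z$ is bad, and write $f=f_Z$, which is now a fixed function. From $e^x\le1+x+x^2$ on $[-1,1]$ and $Pf^2\le Pf$,
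\begin{align*}
\EE\big[e^{\lambda f(Z_i')}\mid Z\big]\le Pe^{\lambda f}+\frac en
&\le1+(\lambda+\lambda^2)Pf+\frac en\\
&\le\exp\Big((\lambda+\lambda^2)Pf+\frac en\Big).
\end{align*}
Multiplying over $i$ gives $\EE[e^{D_f(Z')}\mid Z]\le e^e$. By Markov's inequality, $\PP(E\mid Z)\le e^{e+1-t}\le42e^{-t}$ when $Z$ is bad, while $\PP(E\mid Z)=0$ otherwise.

Together the two bounds read
\[
\frac{\alpha^2}N\le\PP(E)\le42\,\alpha e^{-t},
\]
and therefore $\alpha\le42Ne^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:main} to $\F$ with $t=4\tilde v\log(5\tilde A\sqrt n/\delta)$. Since $\tilde v,\tilde A\ge1$ and $84\cdot6<625$, the exceptional event has probability at most
\[
84\left(\frac{6\tilde An^2\,\delta^4}{625\,\tilde A^4n^2}\right)^{\tilde v}\le\delta.
\]
For $f=(1-q)f_qI_++qf_qI_-$ we have $Pf=2q(1-q)P_qf_q$ and $P_nf=2q(1-q)P_{n,q}f_q$. Outside the exceptional event, division by $2q(1-q)$ thus gives
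\[
|P_{n,q}f_q-P_qf_q|\le\frac{P_qf_q}K+4r_q\qquad\text{for all }q\in(0,1),\ f_q\in\F_q.
\]
The two signs of the absolute value rearrange to \eqref{eq:first} and \eqref{eq:second}.\qed

\end{document}
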